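\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\begin{document}

\title{The Level of Logarithmic Quantile Tests,\\ and Why to Use Two Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logarithmic quantile test takes its critical value from the values of the
statistic along $m$ random orderings of a sample of size $N$. We determine how
its level depends on $m$, for a class of statistics which contains the
Kruskal-Wallis statistic of dependent samples. We find the term of order
$1/\ln N$ in the level. It does not disappear when $m$ is large, but for pooled
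orderings it cancels at $m=2$, once a growing number of initial terms is
deleted. If the two orderings share their deleted observations, the error
drops to $O(N^{-1/3}\ln^2N)$. A randomized version has error $N^{-1+o(1)}$,
uniformly over all dependence structures. Neither version loses local power,
and no covariance is estimated.
\end{abstract}

\section{Logarithmic quantiles as critical values}\label{sec:1}

Let $Q_n$ be a statistic computed from the first $n$ of $N$ independent
observations. When an almost sure limit theorem holds, the logarithmic average
\[
\widehat G_N(t)=\frac1L\sum_{n=k+1}^N\frac1n\,\I(Q_n\le t),\qquad
L=\sum_{n=k+1}^N\frac1n,
\]
converges to the limiting null distribution. Its quantiles can then serve as
critical values for $Q_N$. This is logarithmic quantile estimation (LQE).
Denker and Tabacu \cite{DT} use it for the $c$-sample problem with dependent
samples, where the limit involves an unknown covariance matrix. In their
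simulations they delete $k=5$ terms and average the quantile over $m=20$ or
$m=100$ random orderings of the data. They find the test conservative,
markedly so at the $1\%$ level.

We ask what the number of orderings does to the level. Additional orderings
reduce the variance of the critical value, so one might expect them to improve
the level as well. They do not. For small $\alpha$ and growing $k$, one
ordering gives a liberal test. Pooling three or more gives a conservative test.
In both cases the error has exact order $1/\ln N$. For two orderings this term
cancels, and a suitable choice of the two makes the error polynomially small.
The quantile estimate itself still averages over only $O(\ln N)$ effectively
independent terms.

The reason is a symmetry. On the scale $t=\ln(N/n)$ the normalized sums along
one ordering form, asymptotically, an Ornstein-Uhlenbeck path which starts at
the full sample. Two orderings join into one stationary path with the full
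sample in its middle. If they begin with the same observations, the path closes
to a loop, and on a loop no point is distinguished.

We recall the related work. Almost sure central limit theorems go back to
\cite{BRO,SCH,LAC}, and \cite{BER} gives a general form. The
Ornstein-Uhlenbeck time change already appears in \cite{BRO}, and the
fluctuations of logarithmic averages are studied in \cite{CH}. LQE is due to
Thangavelu \cite{THA} and Fridline \cite{FRI}, and was developed for rank
statistics in \cite{DT,LED}. To our knowledge its theory consists of
consistency results, with no rate for the level and no analysis of the
permutation step.

Ranking a state among the states on trajectories issued from it is familiar in
Markov chain testing. For a reversible chain the level is at most
$\sqrt{2\alpha}$ with one trajectory \cite{CFP} and at most $2\alpha$ with two
\cite{CFMP}; see \cite{BR} for recent bounds of this kind. Besag and Clifford
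\cite{BC} obtain a valid test by giving two trajectories random complementary
lengths, and we borrow this device in Theorem \ref{theo:3}. These results need
a chain which preserves the null distribution. Deleting observations has this
property only in the limit. Ordinary subsampling \cite{PR} uses subsamples of
size $o(N)$. With a fixed fraction of the data its $p$-value is in general not
pivotal for vector parameters \cite{SP}. For rank statistics of dependent
samples the wild bootstrap is asymptotically exact \cite{FKP,UPKP}, but we know
of no published rate for it.

Section \ref{sec:2} contains the model and the three theorems. Section
\ref{sec:3} applies them to the $c$-sample problem, and Section \ref{sec:4}
evaluates the constants for three samples. The lemmas used in the proofs are
collected in Section \ref{sec:5}.

\section{The level of logarithmic quantile tests}\label{sec:2}

Let $\X_1,\dots,\X_N$ be i.i.d. Let $\psi$ be a bounded symmetric kernel with
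values in $\R^c$, and let $a_n=1+O(1/n)$. For an index set $I$ with $n$
elements put
\[
T(I)=\frac{a_n}{n^{3/2}}\sum_{i,i'\in I}\psi(\X_i,\X_{i'}),\qquad T(\emptyset)=0,
\qquad Q_n=|T(\{1,\dots,n\})|^2 .
\]
The null hypothesis is $H_0:E\psi(\X_1,\X_2)=0$. With
$\xi(\x)=2E\psi(\x,\X_1)$ and
$\psi_0(\x,\x')=\psi(\x,\x')-\frac12\xi(\x)-\frac12\xi(\x')$ we have
\begin{equation}\label{eq:hoef}
T(I)=a_n\Big(n^{-1/2}\sum_{i\in I}\xi(\X_i)+n^{-3/2}\sum_{i,i'\in I}\psi_0(\X_i,\X_{i'})\Big).
\end{equation}
Except in Theorem \ref{theo:3}, we assume that the covariance matrix $\Sigma$
of $\xi(\X_1)$ is not zero. It may be singular. Let
$\lambda_1\ge\dots\ge\lambda_d$ be its positive eigenvalues, and let
$\eta_i\in\R^d$ be the standardized coordinates of $\xi(\X_i)$ in the
corresponding eigenbasis. Put $Q(x)=\sum_i\lambda_ix_i^2$.

\medskip\noindent{\bf The tests.}
Let $\tau_1,\dots,\tau_m$ be random permutations, independent of the data.
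Define $Q_n^j=|T(\{\tau_j(1),\dots,\tau_j(n)\})|^2$ and
\[
\widehat A_j(r)=\sum_{n=k+1}^N\frac1n\,\I(Q_n^j\ge r).
\]
The \emph{averaged} and the \emph{pooled} critical values are
\[
\bar t=\frac1m\sum_{j=1}^m\max\{r:\widehat A_j(r)\ge\alpha L\},\qquad
\hat t=\max\Big\{r:\sum_{j=1}^m\widehat A_j(r)\ge m\alpha L\Big\}.
\]
The first is the one used in \cite{DT}. The second is the quantile of the
average of the $m$ logarithmic distribution functions. We have $Q_N>\hat t$ if
and only if $\hat p<\alpha$, where $\hat p=(mL)^{-1}\sum_j\widehat A_j(Q_N)$.

\medskip\noindent{\bf The constants.}
Let $\gamma$ be the standard normal law on $\R^d$. Let $Y_t$ be the
Ornstein-Uhlenbeck process with generator
$\mathcal L=\frac12\Delta-\frac12x\cdot\nabla$, semigroup $P_t$ and transition
density $p_t(x,y)$ with respect to $\gamma$. For $r>0$ set
\begin{gather*}
u(r)=\gamma(Q\ge r),\qquad f(r)=-u'(r),\qquad v_r=\I(Q\ge r)-u(r),\\
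g_r=\int_0^\infty P_tv_r\,dt,\qquad \sigma^2(r)=2\int v_rg_r\,d\gamma .
\end{gather*}
Define $q$ by $u(q)=\alpha$. For $x$ with law $\gamma$, let
\begin{gather*}
b=E\big(g_q(x)\mid Q(x)=q\big),\qquad
\kappa=-\frac{\sigma^2(q)f'(q)}{2f(q)^2},\\
e_k=\sum_{n>k}\frac1n\Big(P(Q_n>q)+\tfrac12P(Q_n=q)-\alpha\Big).
\end{gather*}
Thus $b$ is the mean excess time spent above $q$ by a path which starts at
level $q$. Throughout, $\ell=\ln N$, and $\Phi,\varphi$ are the standard normal
distribution function and density. Constants $C$ do not depend on $N$ or $k$.

\begin{theorem}\label{theo:1}
Fix $\alpha\in(0,1)$ and $m\ge1$. Let $\tau_1,\dots,\tau_m$ be independent and
uniform, and let $0\le k\le N^{1/3}$. Under $H_0$, as $N\to\infty$,
\begin{align}
P(Q_N>\bar t\,)&=\alpha+\frac{b-(1-1/m)\kappa-e_k}{L}+o(1/L),\label{eq:av}\\
P(Q_N>\hat t\,)&=\alpha+\frac{(2/m-1)\,b-e_k}{L}+o(1/L).\label{eq:pool}
\end{align}
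Moreover $|e_k|\le C\ln(k+2)/\sqrt{k+1}$, and $b\ge1/(C\ln(1/\alpha))$ for all
small $\alpha$.
\end{theorem}

\begin{remark}{\rm
If $k\to\infty$ and $\alpha$ is small, $m=2$ is therefore the only value for
which the pooled test has error $o(1/\ln N)$. Two effects compete in
(\ref{eq:pool}). Each path stays near $Q_N$ for a while, which contributes
$-b/L$ for every $m$. The variance of $\hat p$ depends on the size of $Q_N$,
which contributes $2b/(mL)$. The same $b$ occurs in both because the process is
reversible; see Lemma \ref{lem:g}.}
\end{remark}

\begin{proof}
The bounds on $b$ and $e_k$ follow from Lemma \ref{lem:g} and (\ref{eq:be}).

\emph{Step 1: reduction to bridges.}
Put $K=\max(k,\lceil\ell^{12}\rceil)$ and $\Lambda=\ln(N/K)$. Then
$L\asymp\ell$ and $L-\Lambda=O(\ln\ell)$. Call $\tau_j(1),\dots,\tau_j(K)$ the
$j$-th block. The blocks are disjoint with probability $1-O(N^{-1/3})$, and we
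condition on this event. Apply fact 1 of Section \ref{sec:5} to the sum of the
$\eta_i$ outside the blocks. This gives a standard normal vector $x$,
independent of the blocks and of the observations in them, such that
\[
\Big|x-N^{-1/2}\sum_{i\le N}\eta_i\Big|\le C\frac{\ell+\sqrt{K\ell}}{\sqrt N}
\le C\frac{\ell^2}{\sqrt K}
\]
with probability $1-O(N^{-2})$. Put $y_j=K^{-1/2}\sum_{i\le K}\eta_{\tau_j(i)}$.
Lemma \ref{lem:coup} provides bridges from $x$ to $y_j$ with occupation times
$A_j(r)$. The functions
\[
\widetilde A_j(r)=A_j(r)+\sum_{k<n\le K}\frac1n\,\I(Q_n^j\ge r)
\]
are i.i.d.\ given $x$. With probability $1-O(N^{-2})$ we have
$\sup_r|\widehat A_j(r)-\widetilde A_j(r)|\le\ell^{-2}$ and
$|Q_N-Q(x)|\le\ell^{-2}$.

By monotonicity, each rejection event then lies between two events of the same
form, in which $\widehat A_j$, $\alpha L$ and $Q_N$ are replaced by
$\widetilde A_j$, $\alpha L\pm\ell^{-2}$ and $Q(x)\pm\ell^{-2}$. Shifts of this
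size are absorbed by the remainders below, so we omit them.

\emph{Step 2: the pooled critical value given $x$.}
Let $\tilde t$ be the pooled critical value of the $\widetilde A_j$, and put
\[
D_j(r)=\sum_{k<n\le K}\frac1n\big(\I(Q_n^j\ge r)-u(r)\big)=O(\ln\ell).
\]
The event $\tilde t<r$ is
\[
\sum_j\big(A_j(r)-\Lambda u(r)\big)<mL(\alpha-u(r))-\sum_jD_j(r)+O(1/K).
\]
For a large constant $R$, all of $|x|,|y_j|$ are at most $R\sqrt{\ln\Lambda}$
with probability $1-O(L^{-2})$, by Hoeffding's inequality. Hence (\ref{eq:tail})
gives $|\tilde t-q|\le L^{-2/5}$ with probability $1-O(L^{-2})$.

Let $r=q+s/\sqrt L$ with $|s|\le L^{1/10}$, and let $|Q(x)-q|\le1$. We apply
(\ref{eq:edge}) conditionally on $x$ and the blocks, expand in the shift
$\sum_jD_j(r)$, and average over the blocks. With
$z=\sqrt{mL}\,(\alpha-u(r))/\sigma(r)$ this gives
\begin{multline*}
P(\tilde t<r\mid x)=\Phi(z)-\frac{\varphi(z)}{\sigma(r)\sqrt{mL}}
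\Big\{mg_r(x)+mE\big(g_r(y_1)+D_1(r)\big)\\+\beta(r)(z^2-1)\Big\}+O(L^{-3/4}).
\end{multline*}
The $g_r$ are uniformly Lipschitz and have mean zero under $\gamma$, so
$Eg_r(y_1)\to0$ uniformly in $r$. By (\ref{eq:be}), $ED_1(r)=e(r)+o(1)$, where
\[
e(r)=\sum_{n>k}\frac1n\big(P(Q_n\ge r)-u(r)\big)
\]
converges uniformly. Thus $e$ is left continuous and has one-sided limits
$e(q\pm)$, approached uniformly in $k$. Their mean is $e_k$.

Write $f=f(q)$, $\sigma=\sigma(q)$ and $w=\sqrt m\,fs/\sigma$. Since
$(\sigma^2)'(q)=-4fb$ by Lemma \ref{lem:g}, Taylor's formula gives
\[
z=w+\frac{(2b-\kappa+o(1))\,w^2}{\sigma\sqrt{mL}} .
\]
Now truncate $\sqrt L(\tilde t-q)$ at $\pm L^{1/10}$, which alters it with
probability $O(L^{-2})$. Its left continuous distribution function given $x$ is
then
\begin{equation}\label{eq:F}
F_{m,x}(s)=\Phi(w)+L^{-1/2}\pi_{m,x}(s)+\frac{o(L^{-1/2})}{1+s^2},
\end{equation}
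uniformly in $s\in\R$ and $|Q(x)-q|\le1$. Here
\[
\pi_{m,x}(s)=\frac{\varphi(w)}{\sigma\sqrt m}
\Big\{(2b-\kappa)w^2-\beta(q)(w^2-1)-mg_q(x)-me(q\pm)\Big\},
\]
with the plus sign exactly when $s>0$. We used that
$L^{-3/4}(1+s^2)=o(L^{-1/2})$ for $|s|\le L^{1/10}$. Integration gives
\begin{equation}\label{eq:int}
f\int\pi_{m,x}(s)\,ds=\frac{2b-\kappa}m-g_q(x)-e_k .
\end{equation}

\emph{Step 3: the averaged critical value given $x$.}
After the same truncation of each quantile, we need the mean of $m$ independent
variables with distribution function $F=F_{1,x}$. Put
$\Phi_1(s)=\Phi(fs/\sigma)$ and write
\[
F^{*m}-\Phi_1^{*m}=\sum_{i=0}^{m-1}(F-\Phi_1)*F^{*i}*\Phi_1^{*(m-1-i)} .
\]
Convolution with a signed measure $\mu$ increases the norm
$\sup_s(1+s^2)|\cdot|$ by a factor of at most $2\int(1+s^2)\,|d\mu|$. This
integral is bounded for $d\Phi_1$ and $d\pi_{1,x}$. It is bounded for $dF$ by
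(\ref{eq:F}) and the truncation. So we may replace $F-\Phi_1$ by
$L^{-1/2}\pi_{1,x}$ in the sum, and then each remaining $F$ by $\Phi_1$. It
follows that $F^{*m}(ms)$ has the form (\ref{eq:F}), with $\pi_{m,x}(s)$
replaced by $m(\pi_{1,x}*\Phi_1^{*(m-1)})(ms)$. This function has the same
integral as $\pi_{1,x}$.

\emph{Step 4: integration over $x$.}
We insert $s=\sqrt L(Q(x)-q)$ and take expectations. On $|Q(x)-q|>1$ the
truncated distribution function is $0$ or $1$, and differs negligibly from
$\Phi(w)$. With $Z$ standard normal, the term $\Phi(w)$ contributes
\[
E\,u\Big(q+\frac{\sigma Z}{f\sqrt{mL}}\Big)=\alpha+\frac\kappa{mL}+o(1/L).
\]
The variable $s$ has density $L^{-1/2}f(q+s/\sqrt L)$, and
$E(g_q(x)\mid Q(x)=r)\to b$ as $r\to q$. So the remainder in (\ref{eq:F})
contributes $o(1/L)$. By dominated convergence and (\ref{eq:int}), the middle
term contributes $((2b-\kappa)/m-b-e_k+o(1))/L$ for the pooled test. For the
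averaged test it contributes $(b-\kappa-e_k+o(1))/L$. Adding the terms proves
(\ref{eq:av}) and (\ref{eq:pool}).
\end{proof}

The next theorem uses the same statistics, weights and rejection rule. Only the
joint law of the two orderings is changed.

\begin{theorem}\label{theo:2}
Let $m=2$ and $\ell^8\le k\le N/2$. Let $\tau_1$ be uniform. Obtain $\tau_2$ by
keeping the first $k$ entries of $\tau_1$ and shuffling the others uniformly.
Under $H_0$,
\[
\sup_{0<\alpha<1}|P(\hat p<\alpha)-\alpha|\le C\Big(\frac kN+\frac{\ell^3}{\sqrt k}\Big).
\]
For $k\asymp N^{2/3}\ell^2$ the error is $O(N^{-1/3}\ln^2N)$.
\end{theorem}

\begin{proof}
Put $K=k$, $\Lambda=\ln(N/k)$ and $\rho=e^{-\Lambda/2}\le2^{-1/2}$. Apply fact 1
of Section \ref{sec:5} to the sum over the common block and, separately, to the
sum over its complement. This gives independent standard normal vectors $y,y'$
such that $x=\rho y+\sqrt{1-\rho^2}\,y'$ and $y_1=y_2=y$ satisfy the hypothesis
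of Lemma \ref{lem:coup}. Since $L=\Lambda+O(1/k)$, that lemma shows that with
probability $1-O(N^{-2})$
\[
|\hat p-p^\circ|\le C\ell^3/\sqrt k,\qquad
p^\circ=\frac{A_1(Q(x))+A_2(Q(x))}{2\Lambda}.
\]
It remains to prove $P(p^\circ<\alpha)=\alpha+O(\rho^2)$ uniformly in $\alpha$.

Let $h(x,y)=P(p^\circ<\alpha\mid x,y)$. All double integrals are taken with
respect to $\gamma\otimes\gamma$. Then $P(p^\circ<\alpha)=\iint p_\Lambda h$.
Suppose instead that $(x,y)$ has density $p_\Lambda^2/\mathcal Z$, where
$\mathcal Z=\iint p_\Lambda^2=(1-\rho^2)^{-d}$. Traversing the first bridge
forwards and the second backwards, we get a process on a circle of length
$2\Lambda$. Its finite-dimensional densities are the cyclic products
$\mathcal Z^{-1}\prod_ip_{t_{i+1}-t_i}(z_i,z_{i+1})$, so it is invariant under
rotations. The occupation measure of $Q$ along it has almost surely no atoms,
because the values at two distinct times are almost surely different. The rank
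$p^\circ$ of the value at time $0$ has the same law as the rank at a uniform
time, which is uniform. Hence $\iint p_\Lambda^2h=\alpha\mathcal Z$.

By Mehler's formula, $p_\Lambda=1+\rho\,x\cdot y+O(\rho^2)$ in $L^2$. Therefore
\[
\alpha\mathcal Z-P(p^\circ<\alpha)=\iint(p_\Lambda-1)^2h+\iint(p_\Lambda-1)h
=\rho\sum_{i=1}^d\iint x_iy_ih+O(\rho^2),
\]
where $x_i,y_i$ now denote coordinates. The coordinates of a bridge are
independent, and $Q$ depends only on their absolute values. Let $x_iy_i>0$. By
reflection, the bridge from $x_i$ to $y_i$ conditioned to hit $0$ has the same
absolute value, in law, as the bridge from $x_i$ to $-y_i$. It avoids $0$ with
probability
\[
1-\exp\big(-2\rho x_iy_i/(1-\rho^2)\big)\le4\rho\,x_iy_i .
\]
So changing the sign of $y_i$ changes $h$ by at most $8\rho|x_iy_i|$, and
$|\iint x_iy_ih|\le4\rho$. Since $\mathcal Z=1+O(\rho^2)$, the claim follows.
\end{proof}

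For the last version we take the logarithmic average along a geometric grid,
and place the full sample at a random grid point as in \cite{BC}. Fix an
integer $M\ge2$ and numbers $0<\Lambda\le\ell$ and $0<\epsilon\le1$. Draw,
independently of each other and of the data, standard exponential marks
$V_i,V_i'$ for $i\le N$, an index $J$ uniform on $\{1,\dots,M\}$, standard
normal vectors $Z_1,\dots,Z_M$ in $\R^c$, and $U$ uniform on $(0,1)$. Put
$t_j=(j-J)\Lambda/M$ and
\[
I_j=\{i:V_i\ge t_j\}\quad(j\ge J),\qquad I_j=\{i:V_i'\ge-t_j\}\quad(j<J).
\]
These are initial segments of two independent random orderings, and $I_J$ is
the full sample. Define
\[
Q_j^*=|T(I_j)+\epsilon Z_j|^2,\qquad
p^*=\frac{\#\{j:Q_j^*>Q_J^*\}+U}{M}.
\]

\begin{theorem}\label{theo:3}
Let $\X_1,\dots,\X_N$ be independent, not necessarily identically distributed.
Assume that $\xi(\x)=2E\psi(\x,\X_i)$ does not depend on $i$ and that
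$E\xi(\X_i)=0$ for all $i$. Then
\[
\sup_{0<\alpha<1}|P(p^*<\alpha)-\alpha|\le\frac{CM^3e^{\Lambda}}{\epsilon^6N},
\]
where $C$ depends only on $\sup|\psi|$ and $\sup_nn|a_n-1|$.
\end{theorem}

\begin{proof}
Given $J$, let $h(w)$ be the probability that $p^*<\alpha$ when
$(T(I_j))_{j\le M}=w\in\R^{cM}$. This is an even function with values in
$[0,1]$, convolved with a normal density of scale $\epsilon$. Its derivatives,
as multilinear forms, therefore satisfy
$\|\nabla^ih\|\le\sqrt{i!}\,\epsilon^{-i}$. By Lemma \ref{lem:even}, replacing
$(T(I_j))_j$ by a centered normal vector $G$ changes $Eh$ by at most the stated
bound. The covariance of $G$ is
\[
\operatorname{Cov}(G_j,G_{j'})=
\frac{P(1\in I_j\cap I_{j'}\mid J)}{e^{-(|t_j|+|t_{j'}|)/2}}\,\bar\Sigma
=e^{-|j-j'|\Lambda/(2M)}\,\bar\Sigma,
\]
with $\bar\Sigma=N^{-1}\sum_i\operatorname{Cov}\xi(\X_i)$. It does not depend on
$J$. In the normal model, $J$ is thus independent of the almost surely distinct
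values $|G_j+\epsilon Z_j|^2$, and $p^*$ is exactly uniform.
\end{proof}

\begin{corollary}\label{cor:power}
Let the data be i.i.d. Let $k=o(N)$ in Theorem \ref{theo:2}. In Theorem
\ref{theo:3} let $M,\Lambda,1/\epsilon\to\infty$ with
$M^3e^\Lambda\epsilon^{-6}=o(N)$. Under $H_0$ with $\Sigma\ne0$, and under all
alternatives contiguous to it, both tests agree with the test $Q_N>q$ with
probability tending to one. Under every fixed alternative their power tends to
one.
\end{corollary}

\begin{proof}
Under $H_0$, Lemmas \ref{lem:edge} and \ref{lem:coup} give
$\widehat A_j(r)/L\to u(r)$ in probability for each $r>0$. For the second test,
(\ref{eq:hoef}) and the central limit theorem show that the pairs
$(T(I_j),T(I_{j'}))$ are asymptotically normal with correlation
$e^{-|t_j-t_{j'}|/2}$, uniformly in $j,j',J$. For all but a vanishing fraction
of the pairs this correlation tends to zero. So Chebyshev's inequality gives
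$M^{-1}\#\{j:Q_j^*>r\}\to u(r)$ in probability. By monotonicity both limits are
uniform in $r$. Hence both $p$-values equal $u(Q_N)+o_P(1)$. This proves the
first claim under $H_0$, and contiguity transfers it.

If $\mu=E\psi(\X_1,\X_2)\ne0$, then $E\big|T(I)/\sqrt{|I|}-\mu\big|^2\le C/|I|$.
So $P(Q_n^j\ge Q_N)\to0$ uniformly in $k<n\le N/2$, and
$P(Q_j^*\ge Q_J^*\mid J)\to0$ uniformly in $|t_j|\ge1$. The other terms have
vanishing total weight. Thus $E\hat p\to0$ and $Ep^*\to0$.
\end{proof}

\begin{remark}{\rm
The test $Q_N>q$ is the one we would use if $\Sigma$ were known. Given any
$\omega_N\to\infty$, slowly growing parameters therefore yield an LQE test with
the same local power and with level error $O(\omega_N/N)$. The price is the
extra randomization. We do not claim that the exponent $1/3$ in Theorem
\ref{theo:2} is optimal.}
\end{remark}

\section{Example: dependent samples and the Kruskal-Wallis statistic}\label{sec:3}

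Let $\X_i=(X_{i1},\dots,X_{ic})$, with arbitrary dependence between the
coordinates. Let $R_{il}$ be the midrank of $X_{il}$ among the $cn$ coordinates
of $\X_1,\dots,\X_n$. Then
$R_{il}-\frac{cn+1}2=\frac12\sum_{i',l'}\operatorname{sgn}(X_{il}-X_{i'l'})$.
For the kernel
\[
\psi_l(\x,\x')=\frac{\sqrt3}{2c}\sum_{l'=1}^c
\big(\operatorname{sgn}(x_l-x'_{l'})+\operatorname{sgn}(x'_l-x_{l'})\big),
\qquad 1\le l\le c,
\]
and $a_n^2=cn/(cn+1)$, we obtain the Kruskal-Wallis statistic
\[
Q_n=\frac{12}{cn^2(cn+1)}\sum_{l=1}^c\Big(\sum_{i=1}^n\big(R_{il}-\tfrac{cn+1}2\big)\Big)^2 .
\]
The normalization used in \cite{DT} corresponds to $a_n=cn/(cn+1)$, up to a
constant factor which does not affect the tests based on $\bar t$ and $\hat t$.

Suppose that all $X_{il}$ have the same law, and let
$F(t)=P(X_{11}<t)+\frac12P(X_{11}=t)$. Then
\[
\xi_l(\x)=\sqrt{12}\,\Big(F(x_l)-\frac1c\sum_{l'=1}^cF(x_{l'})\Big),
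\qquad E\xi(\X_i)=0 .
\]
Theorems \ref{theo:1} and \ref{theo:2} apply when the vectors are i.i.d.\ and
$\Sigma\ne0$. Since $\xi$ involves only the marginal law, Theorem \ref{theo:3}
applies even if each vector has its own dependence structure. Its constant
depends on $c$ alone. Ties and singular covariance matrices are allowed, and
the convergence of the averaged covariance matrices assumed in \cite{DT} is not
needed.

\section{Numerical values for three samples}\label{sec:4}

Let $c=3$ and let the coordinates be exchangeable, for instance i.i.d. Then
$d=2$ and $\lambda_1=\lambda_2$. The process $|Y_t|^2/2$ has the standard
exponential stationary law and generator $yg''+(1-y)g'$. On this scale the
critical value is $a=\ln(1/\alpha)$. The equation $-\mathcal Lg_q=v_q$ becomes
\[
ye^{-y}g'(y)=\alpha(1-e^{-y})\quad(y<a),\qquad
ye^{-y}g'(y)=(1-\alpha)e^{-y}\quad(y>a).
\]
Since $g$ has mean zero,
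$b=g(a)=\int_0^ag'(y)(1-e^{-y})\,dy-\int_a^\infty g'(y)e^{-y}\,dy$. Also
$\sigma^2=2\int_0^\infty yg'(y)^2e^{-y}\,dy$ and $\kappa=\sigma^2/(2\alpha)$.
With
\[
B_1=\int_0^a\frac{2(\cosh y-1)}y\,dy,\qquad B_2=\int_a^\infty\frac{e^{-y}}y\,dy,
\]
we find
\[
b=\alpha B_1-(1-\alpha)B_2,\qquad \kappa=\alpha B_1+\frac{(1-\alpha)^2}{\alpha}B_2 .
\]
Hence $b-\kappa=-(1-\alpha)B_2/\alpha<0$. For large $m$ and $k\to\infty$ the
averaged test is therefore conservative at every level.

\begin{table}[h]
\centering
\begin{tabular}{c||cc||cccc}
$\alpha$ & $b$ & $\kappa$ & $m=1$ & $m=2$ & $m=20$ & $m=100$\\ \hline\hline
10\% & 0.302 & 0.593 & 0.302 & 0.005 & $-0.262$ & $-0.286$\\
5\%  & 0.315 & 0.564 & 0.315 & 0.033 & $-0.221$ & $-0.244$\\
1\%  & 0.257 & 0.438 & 0.257 & 0.038 & $-0.159$ & $-0.177$
\end{tabular}
\caption{The coefficient $b-(1-1/m)\kappa$ of the averaged test}
\end{table}

Two orderings nearly cancel the coefficient for the averaged test too. For
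$m=20$ it is negative, and relative to $\alpha$ it is largest at $1\%$. This
agrees in direction with the simulations of \cite{DT}. We claim no more than
that. For $N=200$ and $k=5$ one has $L\approx3.6$, so the correction is
comparable to $\alpha$ or larger, and the table leaves out $e_5$. Our theorems
also concern permutations of whole vectors, whereas the first experiment in
\cite{DT} permutes each sample separately.

\section{Auxiliary results on occupation times and random orderings}\label{sec:5}

We use four known facts.

\smallskip\noindent
1) (Zaitsev \cite{ZAI}, combined with Strassen's coupling theorem.) Let $S$ be
a sum of independent centered vectors in $\R^d$, each bounded by $B$, and let
$z>0$. There is a coupling with a centered normal vector $G$ of the same
covariance such that $P(|S-G|>z)\le C_d\exp(-z/(C_dB))$.

\smallskip\noindent
2) (\cite[Proposition 2.3]{AG}.) Under $H_0$,
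$P(|\sum_{i,i'\le n}\psi_0(\X_i,\X_{i'})|>nz)\le Ce^{-z/C}$.

\smallskip\noindent
3) (The normal measure of neighborhoods of convex boundaries,
\cite[Section 3]{BRR}.) If $Z$ has law $\gamma$, then
$P(r\le Q(y+sZ)^{1/2}\le r+\delta)\le C\delta/s$ for all $y$ and $r$ and all
$s,\delta>0$.

\smallskip\noindent
4) (Wei \cite[Theorem 1.3]{WEI}.) If $H$ is an m-accretive operator on a
Hilbert space, then $\|e^{-tH}\|\le e^{\pi/2-t\Psi}$, where
$\Psi=\inf\{\|(H-is)h\|:s\in\R,\ h\in D(H),\ \|h\|=1\}$.

\smallskip\noindent
Facts 1 and 2 with $z=C\ln(n+1)$, together with fact 3 and (\ref{eq:hoef}), give
\begin{equation}\label{eq:be}
\sup_r|P(Q_n\ge r)-u(r)|\le C\ln(n+1)/\sqrt n .
\end{equation}

\begin{lemma}\label{lem:g}
The functions $g_r$ have mean zero, are Lipschitz uniformly in $r$, and are
jointly continuous in $(r,x)$. We have $\sigma(r)>0$ and
$(\sigma^2)'(q)=-4f(q)b$. For small $\alpha$, $b\ge1/(C\ln(1/\alpha))$.
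\end{lemma}

\begin{proof}
Mehler's formula gives $|\nabla P_tv_r|\le(e^t-1)^{-1/2}$, which is integrable
in $t$. The spectral gap is $1/2$, so $\|g_r-g_{r'}\|_2\le2\|v_r-v_{r'}\|_2$.
These two bounds give the Lipschitz property and joint continuity. The map
$v\mapsto\int_0^\infty P_tv\,dt$ is symmetric and strictly positive on centered
functions. Hence $\sigma(r)>0$, and for $r<r'$
\[
\sigma^2(r')-\sigma^2(r)=2\int(v_{r'}-v_r)(g_{r'}+g_r)\,d\gamma
=-2\int_{\{r\le Q<r'\}}(g_{r'}+g_r)\,d\gamma .
\]
Dividing by $r'-r$ gives the derivative.

Now let $Q(x)=q$ with $q$ large. The set $\{Q\ge q\}$ contains the half-space
$\{y:\sum\lambda_ix_iy_i\ge q\}$. If $Y_0=x$, then $\sum\lambda_ix_iY_{t,i}$ is
normal with mean $e^{-t/2}q$ and variance at least $(1-e^{-t})\lambda_dq$. So
$P_tv_q(x)\ge\Phi(-1)-\alpha$ for $t\le\lambda_d/q$. For all $t$ we have
$P_tv_q\ge-\alpha$. For $t\ge1$ we have
$|P_tv_q(x)|\le\|p_1(x,\cdot)\|_2\,e^{-(t-1)/2}\le Ce^{Cq-t/2}$. Splitting the
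integral at $\lambda_d/q$ and at a large multiple of $q$, we get
$g_q(x)\ge1/(Cq)-Cq\alpha-Ce^{-q}$. Since $\alpha\le Ce^{-q/C}$, the last claim
follows.
\end{proof}

The next lemma is proved by the spectral method of Nagaev \cite{NAG}. Fact 4
takes the place of Cram\'er's condition.

\begin{lemma}\label{lem:edge}
Fix $m$, $R$ and a compact interval $\mathcal I\subset(0,\infty)$. Let
$Y^1,\dots,Y^m$ be independent Ornstein-Uhlenbeck bridges of length $\Lambda$
from $x$ to $y_1,\dots,y_m$. Put
\[
S=\sum_{j=1}^m\int_0^\Lambda v_r(Y_t^j)\,dt,\qquad s_r=\sigma(r)\sqrt{m\Lambda},
\qquad \beta(r)=\frac1{\sigma^2(r)}\int v_rg_r^2\,d\gamma .
\]
As $\Lambda\to\infty$, uniformly in $r\in\mathcal I$, in $z\in\R$ and in
$|x|,|y_j|\le R\sqrt{\ln\Lambda}$,
\begin{multline}\label{eq:edge}
P(S<zs_r)=\Phi(z)-\frac{\varphi(z)}{s_r}
\Big\{mg_r(x)+\sum_jg_r(y_j)+\beta(r)(z^2-1)\Big\}\\+O(\Lambda^{-3/4}),
\end{multline}
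and
\begin{equation}\label{eq:tail}
P(|S|\ge z\sqrt\Lambda)\le C\Lambda e^{-z}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_t^\theta=\exp(t(\mathcal L+i\theta v_r))$ on $L^2(\gamma)$, and let
$p_t^\theta$ be its Feynman-Kac kernel, which is symmetric. Then
$Ee^{i\theta S}=\prod_jp_\Lambda^\theta(x,y_j)/p_\Lambda(x,y_j)$. By Mehler's
formula we can fix $t_0$ so large that
$\|p_{t_0}(x,\cdot)\|_2\le C\Lambda^{1/(20m)}$ for
$|x|\le R\sqrt{\ln\Lambda}$. The function
$k_x^\theta=p_{t_0}^\theta(x,\cdot)$ is analytic in $\theta$ and satisfies
$|k_x^\theta|\le e^{t_0|\operatorname{Im}\theta|}p_{t_0}(x,\cdot)$. Moreover
\begin{equation}\label{eq:ker}
p_\Lambda^\theta(x,y)=\int k_x^\theta\;P_{\Lambda-2t_0}^\theta k_y^\theta\,d\gamma .
\end{equation}

\emph{Small $\theta$.} We have $|v_r|\le1$, and the gap is $1/2$. Analytic
perturbation theory \cite{KAT} gives, in a fixed complex disc around $0$ and
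uniformly in $r$,
\begin{gather*}
P_t^\theta=e^{t\mu(\theta)}\Pi_\theta+O(e^{-t/4}),\qquad
\Pi_\theta=1\otimes1+i\theta(g_r\otimes1+1\otimes g_r)+O(\theta^2),\\
\mu(\theta)=\sigma^2(r)\big\{\tfrac12(i\theta)^2+\beta(r)(i\theta)^3\big\}+O(\theta^4).
\end{gather*}
Inserting this in (\ref{eq:ker}), we obtain
\begin{equation}\label{eq:cf}
Ee^{i\theta S}=e^{m\Lambda\mu(\theta)}a(\theta)+O(e^{-\Lambda/5}),
\end{equation}
where $a$ is analytic, $|a|\le C\Lambda^{1/10}$ and $a(0)=1$. At $\theta=0$ the
derivative of $\int k_x^\theta\,d\gamma$ is $i\int_0^{t_0}P_tv_r(x)\,dt$, and
$\int k_x^0g_r\,d\gamma=P_{t_0}g_r(x)$. Since
$\int_0^{t_0}P_tv_r\,dt+P_{t_0}g_r=g_r$, we get $a'(0)=i\Gamma$ with
$\Gamma=mg_r(x)+\sum_jg_r(y_j)$. Taking $\theta=\pm i/\sqrt\Lambda$ in
(\ref{eq:cf}) proves (\ref{eq:tail}).

For real $\vartheta$ with $|\vartheta|\le\theta_1s_r$ and $\theta_1$ small,
Cauchy's estimates for $a$ give
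\begin{multline*}
Ee^{i\vartheta S/s_r}=e^{-\vartheta^2/2}
\Big(1+\frac{i\vartheta\Gamma+\beta(r)(i\vartheta)^3}{s_r}\Big)\\
+O\big(\Lambda^{-9/10}(\vartheta^2+\vartheta^6)e^{-\vartheta^2/4}\big)+O(e^{-\Lambda/5}).
\end{multline*}

\emph{Large $\theta$.} Let $\theta$ be real and
$H=-\mathcal L-i\theta\,\I(Q\ge r)$. This operator is m-accretive and
$\|e^{-tH}\|=\|P_t^\theta\|$. Suppose that $\|h\|_2=1$ and
$\|(H-is)h\|_2=\delta\le1$. Taking the real part of the scalar product with $h$
gives $\|\nabla h\|_2^2\le2\delta$. By the Poincar\'e inequality, $h$ is within
$\sqrt{2\delta}$ of a constant.

Fix smooth compactly supported functions $\chi_0,\chi_1$ with
$\int\chi_i\,d\gamma=1$, supported in $\{Q<\min\mathcal I\}$ and in
$\{Q>\max\mathcal I\}$ respectively. If $\delta$ is below a fixed constant, then
$|\int h\chi_i\,d\gamma|\ge1/2$. Testing $(H-is)h$ against $\chi_0$ and $\chi_1$
now gives $|s|\le C\sqrt\delta$ and $|s+\theta|\le C\sqrt\delta$. Hence
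$\Psi\ge\min(1,\theta^2)/C$. By fact 4 and (\ref{eq:ker}),
$|Ee^{i\theta S}|\le Ce^{-\Lambda/C}$ for all $|\theta|\ge\theta_1$.

Esseen's smoothing inequality with cutoff $|\vartheta|\le\Lambda$ now yields
(\ref{eq:edge}). On $|\vartheta|\le\Lambda^{-2}$ we use $|S|\le m\Lambda$ in
place of the expansion.
\end{proof}

We next approximate the orderings by bridges, jointly and conditionally on the
data. The construction is a version of the dyadic scheme of \cite{KMT}. Put
$S_n^j=\sum_{i\le n}\eta_{\tau_j(i)}$ and $S_N=S_N^j$. We say that an event is
\emph{likely} if it has probability $1-O(N^{-2})$.

\begin{lemma}\label{lem:coup}
Let $\ell^8\le K\le N/2$, $\Lambda=\ln(N/K)$ and $\delta=\ell^2/\sqrt K$. Let
each $\tau_j$ be uniform. Let $\mathcal F$ be a $\sigma$-field containing the
data and the first $K$ entries of all $\tau_j$. Assume that, given
$\mathcal F$, the remaining entries of the $\tau_j$ are ordered independently
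and uniformly. Let $x,y_1,\dots,y_m$ be $\mathcal F$-measurable, and suppose it
is likely that
\[
|x-S_N/\sqrt N|+\sum_j|y_j-S_K^j/\sqrt K|\le C\delta .
\]
Then, under $H_0$ and on a suitable probability space, there are processes
$Y^j$ which given $\mathcal F$ are independent Ornstein-Uhlenbeck bridges of
length $\Lambda$ from $x$ to $y_j$. For
$A_j(r)=\int_0^\Lambda\I(Q(Y_t^j)\ge r)\,dt$ it is likely that
$|Q_N-Q(x)|\le C\ell\delta$ and
\[
\sup_r\Big|\sum_{K<n\le N}\frac{\I(Q_n^j\ge r)}n-A_j(r)\Big|
+|A_j(Q_N)-A_j(Q(x))|\le C\ell\delta .
\]
\end{lemma}

\begin{proof}
We carry out the construction independently for each $j$, given $\mathcal F$,
and drop the index $j$. Each single estimate below fails with probability at
most $N^{-10}$ if $C$ is large, so that union bounds are harmless.

\emph{Step 1: a Brownian bridge.} Put $N'=N-K$. Order the $N'$ remaining
observations by i.i.d.\ uniform marks $U_i$ in $[0,1]$, and let
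$Z(\theta)=\sum_i\eta_i(\I(U_i\le\theta)-\theta)$. For a dyadic interval $I$,
let $\Delta_I$ be the sum of the $\eta_i$ with marks in its left half, minus
the sum of those with marks in its right half. Given $\mathcal F$ and the set
of marks in $I$, this is a sum with independent fair signs. Its covariance is
$C_I=\sum_{U_i\in I}\eta_i\eta_i^T$.

We generate the binary digits of the marks level by level. For each $I$ with
$|I|\ge1/N$ we use fact 1 to generate, together with the signs, a standard
normal vector $G_I$ with $|\Delta_I-C_I^{1/2}G_I|\le C\ell$. On finer levels we
draw the $G_I$ independently. At each step the conditional law of $G_I$ is
$\gamma$. So the $G_I$ are i.i.d.\ and independent of $\mathcal F$, and the
L\'evy-Ciesielski series built from them is a Brownian bridge $B$ independent
of $\mathcal F$.

Bernstein's inequality gives
$\|C_I-N'|I|\,\mathrm{Id}\|\le C(\sqrt{N'|I|\ell}+\ell)$. Hence
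$\|C_I^{1/2}-\sqrt{N'|I|}\,\mathrm{Id}\|\le C\sqrt\ell$. Also
$|G_I|\le C\sqrt\ell$, so $|\Delta_I-\sqrt{N'|I|}\,G_I|\le C\ell$. The
coefficients of $Z$ and of $\sqrt{N'}B$ at the tent function of height one on
$I$ are $\frac12\Delta_I$ and $\frac12\sqrt{N'|I|}\,G_I$. There are $O(\ell)$
levels with $|I|\ge1/N$, and on the finest intervals both processes oscillate
by at most $C\ell$. It is thus likely that
$\sup_\theta|Z(\theta)-\sqrt{N'}B(\theta)|\le C\ell^2$.

\emph{Step 2: the path.} For $K\le s\le N$ put $\theta=(s-K)/N'$,
$n(s)=K+\#\{i:U_i\le\theta\}$ and
\[
W(s)=(1-\theta)\sqrt K\,y+\theta\sqrt N\,x+\sqrt{N'}B(\theta),\qquad
Y_{\ln(N/s)}=W(s)/\sqrt s .
\]
Given $\mathcal F$, $W$ is a Brownian motion conditioned on its values at $K$
and $N$. So $Y$ is the required bridge. We have
$S_{n(s)}=(1-\theta)S_K+\theta S_N+Z(\theta)$ and $\theta\le s/N$, so
$|S_{n(s)}-W(s)|\le C\delta\sqrt s$. It is likely that
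$|n(s)-s|\le C\sqrt{s\ell}$ and $|S_n|\le C\sqrt{n\ell}$ for all $s$ and $n$.
By fact 2 it is also likely that
$|Q_n^{1/2}-Q(S_n/\sqrt n)^{1/2}|\le C\ell/\sqrt n$ for all $n$. Therefore
\begin{equation}\label{eq:path}
\sup_s\big|Q_{n(s)}^{1/2}-Q(Y_{\ln(N/s)})^{1/2}\big|\le C\delta,\qquad
\sup_t|Y_t|\le C\sqrt\ell .
\end{equation}
The case $s=N$ gives the bound on $Q_N-Q(x)$.

\emph{Step 3: the weights.} We have
$\int_K^N\I(Q_{n(s)}\ge r)\,ds/s=\sum_{n=K}^Nw_n\I(Q_n\ge r)$, where
$w_n=\int_{\{n(s)=n\}}ds/s$. The interval $\{n(s)=n\}$ has length
$N'V_n/\sum_{i=K}^NV_i$. Here the $V_n$ are i.i.d.\ standard exponential and
independent of the data and the ordering. So it is likely that $V_n\le C\ell$
and $w_n=(V_n/n)(1+O(\sqrt{\ell/n}))$ for all $n$. This gives
$\sum_n|w_n-V_n/n|\le C\delta$.

Given the $Q_n$, there are at most $N+1$ different sets $\{n\ge K:Q_n\ge r\}$.
Over each of them, Bernstein's inequality bounds $|\sum(V_n-1)/n|$ by
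$C\sqrt{\ell/K}$. Hence the integral differs from
$\sum_{K<n\le N}n^{-1}\I(Q_n\ge r)$ by at most $C\delta$, uniformly in $r$.

\emph{Step 4: thin shells.} By (\ref{eq:path}) it now suffices to show that,
likely, $Y$ spends time at most $C\ell\delta$ in each shell
$\{i\delta\le Q^{1/2}<(i+1)\delta\}$. At most $N$ of these shells meet
$\{|z|\le C\sqrt\ell\}$.

Consider first the unconditioned process. By fact 3, from any starting point it
spends expected time at most $C_1\delta$ in a given shell during $[0,1]$. Let
$\mathcal T$ be the time it spends there during $[0,\Lambda]$. Khasminskii's
lemma and the Markov property give
$E\exp(\mathcal T/(2C_1\delta))\le2^{\Lambda+1}$. Thus
$P(\mathcal T>C\ell\delta)$ is smaller than any given power of $1/N$ if $C$ is
large.

The first half of the bridge has density
$p_{\Lambda/2}(Y_{\Lambda/2},y)/p_\Lambda(x,y)$ with respect to the
unconditioned process. By Mehler's formula this is at most a fixed power of $N$
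when $|x|,|y|\le C\sqrt\ell$ and $\Lambda\ge\ln2$. The same holds for the second
half, by time reversal. A union bound over the shells completes the proof.
\end{proof}

The last lemma is a Lindeberg replacement argument. Terms of order $N^{-1/2}$
vanish by parity, as they do for symmetric bootstrap intervals \cite{HAL}.

\begin{lemma}\label{lem:even}
In the setting of Theorem \ref{theo:3}, fix $J$ and put $\nu=Ne^{-\Lambda}$,
$\nu_j=Ne^{-|t_j|}$ and $\chi_{ij}=\I(i\in I_j)$. Let
$\zeta_i=(\nu_j^{-1/2}\chi_{ij}\,\xi(\X_i))_{j\le M}$, and let $G$ be centered
normal with the covariance of $W=\sum_i\zeta_i$. If $h$ is even and
$\|\nabla^ih\|\le C\epsilon^{-i}$ for $1\le i\le6$, then
\[
\big|Eh\big((T(I_j))_{j\le M}\big)-Eh(G)\big|\le CM^3\epsilon^{-6}/\nu .
\]
\end{lemma}

\begin{proof}
\emph{The linear part.} The $\zeta_i$ are independent and centered, with
$|\zeta_i|\le C\sqrt{M/\nu}$ and $E|\zeta_i|^2\le CM/N$. Hence
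\[
\sum_iE|\zeta_i|^3\le CM^{3/2}\nu^{-1/2},\qquad \sum_iE|\zeta_i|^4\le CM^2/\nu .
\]
The same two bounds hold for independent centered normal vectors $\zeta_i'$
with the covariances of the $\zeta_i$. Let $W'$ be any sum over distinct
indices of terms $\zeta_i$ or $\zeta_i'$. The functions $\nabla h$ and
$\nabla^3h$ are odd, so they have mean zero under every centered normal law.
Lindeberg's replacement with three derivatives therefore gives, for
$|a|\le C\sqrt{M/\nu}$,
\begin{equation}\label{eq:odd}
\|E\nabla h(W'+a)\|+\|E\nabla^3h(W'+a)\|\le\Theta:=C\epsilon^{-6}M^{3/2}\nu^{-1/2}.
\end{equation}
Now replace $\zeta_i$ by $\zeta_i'$ one at a time in $h(W)$, expanding to fourth
order and using (\ref{eq:odd}) for the cubic terms. We get
\[
|Eh(W)-Eh(G)|\le C\Theta M^{3/2}\nu^{-1/2}+C\epsilon^{-4}M^2/\nu
\le CM^3\epsilon^{-6}/\nu .
\]

\emph{The quadratic part.} Let $\Gamma=\sum_{i,i'}\phi_{ii'}$, where
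$\phi_{ii'}$ has $j$-th block
\[
\nu_j^{-3/2}\chi_{ij}\Big\{\chi_{i'j}\,\psi_0(\X_i,\X_{i'})
-\tfrac12\xi(\X_i)\big(\chi_{i'j}-\nu_j/N\big)\Big\}.
\]
For $i\ne i'$, $\phi_{ii'}$ has conditional mean zero given either one of the
two observations together with its marks. Direct estimates give
\[
E|\phi_{ii'}|^2\le\frac{CM}{N^2\nu}\quad(i\ne i'),\qquad
E|\phi_{ii}|\le\frac{CM}{N\sqrt\nu},\qquad E|\Gamma|^2\le\frac{CM}\nu .
\]

We claim that $E|T(I_j)-W_j-\Gamma_j|\le C/\nu_j$. The size $n=|I_j|$ is
binomial with mean $\nu_j\ge1$. Given the marks, the two sums in
(\ref{eq:hoef}) have $L^2$ norms at most $C\sqrt n$ and $Cn$. On $n\ge\nu_j/2$
we use $a_n=1+O(1/\nu_j)$ and
\begin{align*}
n^{-1/2}&=\nu_j^{-1/2}-\tfrac12\nu_j^{-3/2}(n-\nu_j)+O\big(\nu_j^{-5/2}(n-\nu_j)^2\big),\\
n^{-3/2}&=\nu_j^{-3/2}+O\big(\nu_j^{-5/2}|n-\nu_j|\big).
\end{align*}
The main terms give $W_j+\Gamma_j$, and the errors contribute $O(1/\nu_j)$. The
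event $n<\nu_j/2$ has probability at most $4/\nu_j$, and on it $|T(I_j)|$,
$|W_j|$ and $|\Gamma_j|$ have bounded conditional means. This proves the claim.
Consequently
\[
Eh\big((T(I_j))_j\big)=Eh(W)+\sum_{i,i'}E\,\nabla h(W)[\phi_{ii'}]+O(M\epsilon^{-2}/\nu).
\]

For $i=i'$ we condition on the $i$-th observation and its marks, and apply
(\ref{eq:odd}). These terms total at most $C\Theta M\nu^{-1/2}$. For $i\ne i'$
put $W'=W-\zeta_i-\zeta_{i'}$. By the degeneracy of $\phi_{ii'}$ we may replace
$\nabla h(W)$ by its mixed second difference in $\zeta_i$ and $\zeta_{i'}$. So
\[
E\,\nabla h(W)[\phi_{ii'}]=\int_0^1\!\!\int_0^1
E\,\nabla^3h(W'+s\zeta_i+t\zeta_{i'})[\zeta_i,\zeta_{i'},\phi_{ii'}]\,ds\,dt .
\]
By (\ref{eq:odd}) and the Cauchy-Schwarz inequality this is at most
$C\Theta M^{3/2}\nu^{-1/2}N^{-2}$ in absolute value. Summing over the pairs
proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
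\bibitem{AG} M. A. Arcones, E. Gin\'e. Limit theorems for $U$-processes.
\emph{Ann. Probab.} 21 (1993).
\bibitem{BR} R. F. Barber, A. Ramdas. Monte Carlo testing: non-asymptotic
guarantees without joint exchangeability. arXiv:2607.23010 (2026).
\bibitem{BER} I. Berkes, E. Cs\'aki. A universal result in almost sure central
limit theory. \emph{Stochastic Process. Appl.} 94 (2001).
\bibitem{BC} J. Besag, P. Clifford. Generalized Monte Carlo significance tests.
\emph{Biometrika} 76 (1989).
\bibitem{BRR} R. N. Bhattacharya, R. Ranga Rao. \emph{Normal Approximation and
Asymptotic Expansions}. Wiley, 1976.
\bibitem{BRO} G. A. Brosamler. An almost everywhere central limit theorem.
\emph{Math. Proc. Cambridge Philos. Soc.} 104 (1988).
\bibitem{CFMP} M. Chikina, A. Frieze, J. Mattingly, W. Pegden. Separating effect
from significance in Markov chain tests. arXiv:1904.04052 (2019).
\bibitem{CFP} M. Chikina, A. Frieze, W. Pegden. Assessing significance in a
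Markov chain without mixing. \emph{Proc. Natl. Acad. Sci. USA} 114 (2017).
\bibitem{CH} M. Cs\"org\H{o}, L. Horv\'ath. Invariance principles for
logarithmic averages. \emph{Math. Proc. Cambridge Philos. Soc.} 112 (1992).
\bibitem{DT} M. Denker, L. Tabacu. Logarithmic quantile estimation for rank
statistics. arXiv:1305.2250 (2013).
\bibitem{FRI} M. Fridline. \emph{Almost sure confidence intervals for the
correlation coefficient}. Ph.D. thesis, Case Western Reserve University, 2010.
\bibitem{FKP} S. Friedrich, F. Konietschke, M. Pauly. A wild bootstrap approach
for nonparametric repeated measurements. \emph{Comput. Statist. Data Anal.} 113
(2017).
\bibitem{HAL} P. Hall. On symmetric bootstrap confidence intervals.
\emph{J. Roy. Statist. Soc. B} 50 (1988).
\bibitem{KAT} T. Kato. \emph{Perturbation Theory for Linear Operators}.
Springer, 1966.
\bibitem{KMT} J. Koml\'os, P. Major, G. Tusn\'ady. An approximation of partial
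sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw.
Gebiete} 32 (1975).
\bibitem{LAC} M. T. Lacey, W. Philipp. A note on the almost sure central limit
theorem. \emph{Statist. Probab. Lett.} 9 (1990).
\bibitem{LED} M. Ledbetter. \emph{Approximation of quantiles of rank test
statistics using almost sure limit theorems}. Ph.D. thesis, Old Dominion
University, 2018.
\bibitem{NAG} S. V. Nagaev. Some limit theorems for stationary Markov chains.
\emph{Theory Probab. Appl.} 2 (1957).
\bibitem{PR} D. N. Politis, J. P. Romano. Large sample confidence regions based
on subsamples under minimal assumptions. \emph{Ann. Statist.} 22 (1994).
\bibitem{SCH} P. Schatte. On strong versions of the central limit theorem.
\emph{Math. Nachr.} 137 (1988).
\bibitem{SP} X. Shao, D. N. Politis. Fixed-$b$ subsampling and block bootstrap:
improved confidence sets based on $p$-value calibration. arXiv:1204.1035 (2012).
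\bibitem{THA} K. Thangavelu. \emph{Quantile estimation based on the almost sure
central limit theorem}. Ph.D. thesis, University of G\"ottingen, 2005.
\bibitem{UPKP} M. Umlauft, M. Placzek, F. Konietschke, M. Pauly. Wild
bootstrapping rank-based procedures: multiple testing in nonparametric
split-plot designs. arXiv:1710.04532 (2017).
\bibitem{WEI} D. Wei. Diffusion and mixing in fluid flow via the resolvent
estimate. \emph{Sci. China Math.} 64 (2021).
\bibitem{ZAI} A. Yu. Zaitsev. On the Gaussian approximation of convolutions
under multidimensional analogues of S. N. Bernstein's inequality conditions.
\emph{Probab. Theory Related Fields} 74 (1987).
\end{thebibliography}

\end{document}
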